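\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Isoperimetric profile and Lipschitz transport\\ of radial probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a radial probability measure on $\R^n$, $n\ge2$, satisfies an isoperimetric inequality of Gaussian type if and only if it is a Lipschitz image of the $n$-dimensional Gaussian measure.
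The best isoperimetric constant and the best Lipschitz constant agree, within a factor $13$, with an explicit quantity determined by $n$ and the distribution of the radius.
No regularity or convexity is assumed.
Radial maps do not suffice for this, and we construct a non-radial one from hyperbolic coordinates.
The equivalence between isoperimetry and transport persists when the Gaussian measure is replaced by the measure with density proportional to $\exp(-|x|^p/p)$, $0<p\le2$, with a factor depending only on $p$.
\footnote[0]{{\bf keywords:} Isoperimetric profile, radial measure, Lipschitz transport.}
\end{abstract}

\section{Introduction}
Let $\mu$ be a Borel probability measure on $\R^n$, and let $A^\varepsilon$ stand for the open $\varepsilon$-neighborhood of a Borel set $A$.
The {\it boundary measure} of $A$ and the {\it isoperimetric profile} of $\mu$ are
\[
\mu^+[A]:=\varliminf_{\varepsilon\downarrow0}\frac{\mu[A^\varepsilon\setminus A]}{\varepsilon},\qquad
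I[\mu](a):=\inf\{\mu^+[A]\mid\mu[A]=a\},
\]
where $\inf\emptyset:=\infty$.
Write $\gamma_n$ for the standard Gaussian measure on $\R^n$ and $G$ for the distribution function of $\gamma_1$.
The theorem of Borell~\cite{Bo} and Sudakov--Tsirel'son~\cite{ST} reads $I[\gamma_n]=I[\gamma_1]=G'\circ G^{-1}$.
One can compare $\mu$ with $\gamma_n$ through either of the constants
\begin{align*}
K(\mu)&:=\inf\{K>0\mid I[\mu]\ge I[\gamma_1]/K\text{ on }[0,1]\},\\
L(\mu)&:=\inf\{\Lip(T)\mid T:\R^n\to\R^n,\ T_\sharp\gamma_n=\mu\}.
\end{align*}
Here $\Lip(T)$ is the smallest Lipschitz constant of $T$ and $T_\sharp\gamma_n$ is the push-forward measure.
It is classical that $K(\mu)\le L(\mu)$, with equality for $n=1$ (see~\cite{BH} for isoperimetry on the line).

From now on $n\ge2$.
We call $\mu$ {\it radial} if it is invariant under the orthogonal group, as is the probability measure $\mu_n^f$ with density proportional to $f(|x|)$.
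Takatsu~\cite[Theorem~1.2]{Ta} assumed that, for $m=1$ and $m=n$, the measure $\mu_m^f$ is the image of $\gamma_m$ under a Lipschitz map $x\mapsto\rho_m(|x|)x$, where $\rho_m$ is positive and $C^1$ and $r\rho_m(r)$ is strictly increasing.
With $L_n$ the Lipschitz constant of the $n$-dimensional map, her conclusion is
\begin{equation}\label{tak}
I[\mu_n^f](a)\ge\frac1{L_n}I[\gamma_1](a)
\end{equation}
for $a\ne1/2$, and for $a=1/2$ under a further condition on $f$.
The hypothesis is not necessary: it fails whenever $f$ tends to $0$ at the origin.
Even for positive $f$, the constant $L_n$ can be exponentially larger than $K(\mu_n^f)$ (Example~\ref{ex2}).

Our purpose is to find the necessary and sufficient condition and, up to a universal factor, the best constant, and to show that a Lipschitz map on $\R^n$ always accounts for the inequality.
All the maps we need come from a single system of polar coordinates on the Gaussian space.
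Let $v$ be the uniform probability measure on the unit sphere $\Sph^{n-1}\subset\R^n$, and put $\lip T(x):=\varlimsup_{x'\to x}|T(x')-T(x)|/|x'-x|$.

\begin{theorem}\label{polar}
For every $n\ge2$, there is a continuous injective map $(S,\Theta):\R^n\to\R\times\Sph^{n-1}$ which pushes $\gamma_n$ forward to $\gamma_1\otimes v$ and satisfies, at every $x\in\R^n$,
\[
|S(x)|\le\frac43|x|,\qquad \lip S(x)\le\frac4{\sqrt3},\qquad \lip\Theta(x)\le\frac{32}{3\sqrt{5n+S(x)^2}}.
\]
\end{theorem}

For a radial probability measure $\mu$, define
\begin{gather*}
q_\mu(s):=\inf\{r\mid\mu[\{|x|\le r\}]\ge G(s)\}\quad(s\in\R),\\
\Lambda(\mu):=\max\left\{\Lip(q_\mu),\ \left(\frac1n\int_{\R^n}|x|^2d\mu\right)^{1/2}\right\}.
\end{gather*}
Thus $q_\mu$ is the non-decreasing map sending $\gamma_1$ to the distribution of $|x|$.
A formula for $\Lip(q_\mu)$ in terms of the density is given in Proposition~\ref{crit}.

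\begin{theorem}\label{main}
Every radial probability measure $\mu$ on $\R^n$, $n\ge2$, satisfies
\[
\Lambda(\mu)\le K(\mu)\le L(\mu)\le13\,\Lambda(\mu).
\]
If $\Lambda(\mu)<\infty$, then $T:=q_\mu(S)\,\Theta$ is a $13\Lambda(\mu)$-Lipschitz map with $T_\sharp\gamma_n=\mu$, and it is injective when $\mu$ is absolutely continuous.
\end{theorem}

In the setting of~\eqref{tak}, this gives
\[
I[\mu_n^f](a)\ge\frac{1}{\min\{L_n,\,13\Lambda(\mu_n^f)\}}\,I[\gamma_1](a)\qquad\text{for all }a\in[0,1].
\]
The bound with $13\Lambda(\mu_n^f)$ needs none of the hypotheses of~\eqref{tak}, and no constant below $\Lambda(\mu_n^f)$ is admissible.

The same coordinates handle heavier tails.
Let $\gamma_{n,p}$ be the probability measure on $\R^n$ with density proportional to $\exp(-|x|^p/p)$.

\begin{theorem}\label{power}
For each $p_0\in(0,2]$, there is a constant $C$, depending only on $p_0$, with the following property.
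Let $n\ge2$, $p\in[p_0,2]$, $K>0$, and let $\mu$ be a radial probability measure on $\R^n$.
If $I[\mu]\ge I[\gamma_{n,p}]/K$, then $\mu$ is the image of $\gamma_{n,p}$ under a $CK$-Lipschitz map.
Conversely, every $K$-Lipschitz image of $\gamma_{n,p}$ satisfies this inequality.
\end{theorem}

The case $p=1$ characterizes the radial measures which satisfy Cheeger's inequality (Corollary~\ref{cheeger}).

Let us compare these theorems with earlier work.
The idea of controlling a radial measure by its radial part and its second moment is due to Bobkov~\cite{Bob03}, who used it for the Poincar\'e inequality; see also~\cite{BJM}, and \cite{CGW} for the logarithmic Sobolev inequality.
Isoperimetric inequalities of Gaussian type were obtained by Bobkov~\cite{Bob99} for log-concave measures with Gaussian tails, and by Huet~\cite{Hu} for radial log-concave measures under growth conditions on the potential.
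The cut-off argument of~\cite[Proposition~13]{Hu} does not use log-concavity, but it applies only to sets whose measure dominates the mass that is cut off.
These works do not provide transport maps.
Caffarelli's contraction theorem~\cite{Ca} and its radial extensions by Kim--Milman~\cite{KM} and Colombo--Figalli--Jhaveri~\cite{CFJ} give sufficient conditions for the optimal map or the heat-flow map to be Lipschitz.
From $\gamma_n$ to $\mu_n^f$, both of these maps are the radial map of~\cite{Ta}, so they cannot yield Theorem~\ref{main}.
Finally, isoperimetry does not imply Lipschitz transport on general spaces.
Dudarov--Mikulincer~\cite{DM} constructed a weighted surface with the curvature-dimension condition $\mathrm{CD}(1/2,\infty)$, the standard sufficient condition for a profile of Gaussian type~\cite{BL}, which is not a Lipschitz image of $\gamma_2$.

Theorem~\ref{polar} is proved in Section~2, Theorem~\ref{main} in Section~3 and Theorem~\ref{power} in Section~4.
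Section~5 expresses the condition in terms of $f$ and treats examples.

\section{Polar coordinates for the Gaussian measure}
We use the following form of Caffarelli's theorem.
Recall that the Brenier map between two absolutely continuous probability measures with finite second moments is the almost everywhere unique gradient of a convex function pushing the first to the second.
The Brenier maps in the two directions are inverse to each other almost everywhere~\cite[Theorem~2.12]{Vi}.

\begin{proposition}[{\cite{Ca}, \cite[Theorem~2.2]{Ko}}]\label{caff}
Let $e^{-U}dx$ and $e^{-V}dx$ be probability measures on a Euclidean space and let $\kappa_0,\kappa_1>0$.
Suppose that $U$ is smooth with $\nabla^2U\le\kappa_0\,\mathrm{Id}$, and that $V-\kappa_1|x|^2/2$ is convex with values in $(-\infty,\infty]$.
Then the Brenier map from $e^{-U}dx$ to $e^{-V}dx$ is $(\kappa_0/\kappa_1)^{1/2}$-Lipschitz.
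\end{proposition}

In this section $k:=n-1$, $x=(t,y)\in\R\times\R^k$ and $\rho:=|y|$.
Define $\xi\in\R$ and $\eta\ge0$ by $t\pm\rho=\sinh(\xi\pm\eta)$, that is,
\[
t=\sinh\xi\cosh\eta,\qquad\rho=\cosh\xi\sinh\eta,
\]
and set
\begin{gather*}
s:=\sinh\xi\,\sqrt{\cosh2\eta},\qquad z:=\frac{y}{\cosh\xi},\qquad\Xi(x):=(s,z),\\
D:=\cosh(\xi+\eta)\cosh(\xi-\eta)=\cosh^2\xi+\sinh^2\eta.
\end{gather*}
The curves on which $z$ is constant are hyperbolas, and they separate linearly in $|s|$.
They will be sent to rays, with $s$ governing the radius and $z$ the direction.

\begin{lemma}\label{jac}
The map $\Xi$ is a smooth diffeomorphism of $\R^n$ with $|\Xi(x)|=|x|$.
Its Jacobian determinant is $e^{-W}$, where $W$ is the even function
\[
W=(k-2)\ln\cosh\xi+\ln D-\ln\cosh\eta-\frac12\ln\cosh2\eta.
\]
The Hessian of $W$ is bounded, and $\nabla^2W\ge-(35k/8)\,\mathrm{Id}$.
\end{lemma}
\begin{proof}
Put $\tau:=\sinh\xi$. As $|z|=\sinh\eta$, we have
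\[
x=\left(\tau\sqrt{1+|z|^2},\ \sqrt{1+\tau^2}\,z\right),\qquad s=\tau\sqrt{1+2|z|^2},
\]
and so $|x|^2=s^2+|z|^2$.
The maps $(\tau,z)\mapsto x$ and $(\tau,z)\mapsto(s,z)$ are smooth bijections of $\R^n$.
The first has Jacobian determinant
\[
\cosh^{k-1}\xi\left(\cosh\xi\cosh\eta-\frac{\sinh^2\xi\sinh^2\eta}{\cosh\xi\cosh\eta}\right)=\frac{D\cosh^{k-2}\xi}{\cosh\eta}>0,
\]
and the second has Jacobian determinant $\sqrt{\cosh2\eta}$.
This proves the assertions on $\Xi$ and the formula for $W$.
In particular $W$ is smooth, and it suffices to bound its Hessian where $\rho>0$.

There the Hessian of a function $U(t,\rho)$ is the direct sum of its {\it planar Hessian} in $(t,\rho)$ and of $\partial_\rho U/\rho$ times the identity in the other $k-1$ directions.
For a smooth function $\psi$ on $\R$, let
\[
\psi_\pm(t,\rho):=\frac{\psi(t+\rho)\pm\psi(t-\rho)}2.
\]
The planar Hessian of $\psi_\pm$ has the eigenvalues $\psi''(t+\rho)$ and $\pm\psi''(t-\rho)$.
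By the mean value theorem, $\partial_\rho\psi_+/\rho$ is also a value of $\psi''$.

For $\psi(u)=\ln(1+u^2)$ we have $\psi_+=\ln D$ and $-1/4\le\psi''\le2$.
Hence the eigenvalues of $\nabla^2\ln D$ lie in $[-0.25,2]$.

For $\psi=\arsinh$ we have $\psi_+=\xi$, $\psi_-=\eta$ and $|\psi''|\le2/(3\sqrt3)<0.4$.
Hence $\nabla^2\xi$ and the planar Hessian of $\eta$ have operator norm at most $0.4$. Moreover,
\begin{equation}\label{grad}
|\nabla\xi|^2=|\nabla\eta|^2=\frac12\left\{\frac1{\cosh^2(\xi+\eta)}+\frac1{\cosh^2(\xi-\eta)}\right\}\le1.
\end{equation}
We now combine the identity
\[
\nabla^2\left(\frac1j\ln\cosh jU\right)=j(1-\tanh^2jU)\,\nabla U\otimes\nabla U+(\tanh jU)\,\nabla^2U
\]
with the inequality $j(1-u^2)+0.4|u|\le j+0.04$, for $j=1,2$.
It follows that the eigenvalues of $\nabla^2\ln\cosh\xi$ lie in $[-0.4,1.04]$, and that those of the planar Hessian of $j^{-1}\ln\cosh j\eta$ lie in $[-0.4,j+0.04]$.
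The remaining eigenvalue for the latter function is $(\tanh j\eta)\,\partial_\rho\eta/\rho$.
It belongs to $[0,j]$ because $0<\partial_\rho\eta\le1$ and $0\le\eta\le\rho$.

Therefore $\nabla^2W$ is bounded.
Its eigenvalues are at least $-(1.04+0.25+3.08)=-4.37$ if $k=1$, and at least $-\{0.4(k-2)+0.25+3.08\}$ if $k\ge2$.
Each of these numbers exceeds $-35k/8$.
\end{proof}

Next we wrap $\R^k$ around $\Sph^k$.
Define an increasing bijection $\phi:[0,\infty)\to[0,\pi)$ by
\begin{equation}\label{phi}
\int_0^{\phi(r)}\sin^{k-1}\alpha\,d\alpha=c_k\int_0^ru^{k-1}e^{-ku^2/2}\,du,
\end{equation}
where the constant $c_k$ is chosen so that $\phi(r)\to\pi$ as $r\to\infty$.
We estimate $\phi'$ by the maximum principle, as in the one-dimensional case of Caffarelli's argument (see~\cite{Ko}).

\begin{lemma}\label{wrap}
For all $k\ge1$ and $r>0$, we have $\phi'(r)\le\sqrt{2\pi}\,e^{-r^2/4}$.
\end{lemma}
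\begin{proof}
If $k=1$, then $\phi'(r)=\sqrt{2\pi}\,e^{-r^2/2}$. Let $k\ge2$. By~\eqref{phi},
\[
\phi'(r)=c_k\left(\frac r{\sin\phi(r)}\right)^{k-1}e^{-kr^2/2}.
\]
As $r\downarrow0$, both $\phi(r)/r$ and $\phi'(r)$ tend to $c_k^{1/k}$.
This limit is at most $2$, since the substitution $\cos(\alpha/2)=e^{-u^2/2}$ gives
\[
\int_0^\pi\sin^{k-1}\alpha\,d\alpha=2^k\int_0^\infty(1-e^{-u^2})^{(k-2)/2}\,u\,e^{-ku^2/2}\,du\le2^k\int_0^\infty u^{k-1}e^{-ku^2/2}\,du.
\]
As $r\to\infty$, comparing the tails in~\eqref{phi} yields $(\pi-\phi)^k\sim c_kr^{k-2}e^{-kr^2/2}$, whence $\phi'\sim r(\pi-\phi)=O(r^2e^{-r^2/2})$.

Consequently, if the lemma were false, then $F:=\ln\phi'+r^2/4$ would attain a maximum larger than $\ln\sqrt{2\pi}$ at some $r\in(0,\infty)$.
With $c:=(k-1/2)/(k-1)\in(1,3/2]$, we have
\[
\frac{F'}{k-1}=\frac1r-cr-\phi'\cot\phi.
\]
At the maximum point, $\phi'\cot\phi=1/r-cr$ and $\phi''=-r\phi'/2$, so that
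\[
0\ge\frac{F''}{k-1}=-\frac1{r^2}-c+\phi'^2(1+\cot^2\phi)-\phi''\cot\phi=\phi'^2-3c+\frac12+\frac{br^2}2,
\]
where $b:=c(2c-1)\in(1,3]$.
Since $b+3/2-(3c-1/2)=2(c-1)^2\ge0$, we obtain
\[
\phi'^2\le b\left(1+\frac3{2b}-\frac{r^2}2\right)\le b\,e^{3/(2b)}e^{-r^2/2}.
\]
The function $be^{3/(2b)}$ is convex in $b$.
Hence $e^{2F}\le\max\{e^{3/2},3e^{1/2}\}<2\pi$ at this point, which is a contradiction.
\end{proof}

Define a continuous map $\theta:\R^n\to\Sph^{n-1}$ by
\[
\theta(x):=\left(\cos\alpha,\ \sin\alpha\,\frac z{|z|}\right),\qquad\alpha:=\phi\left(\sqrt{10}\,|z|\right),
\]
with $\theta(x):=(1,0)$ if $z=0$.

\begin{lemma}\label{der}
At every point of $\R^n$, we have $|\nabla s|\le\sqrt3$ and $\lip\theta\le8/\sqrt{1+s^2}$.
\end{lemma}
\begin{proof}
We first work where $\rho>0$. Put
\[
\beta:=\arctan(\tanh\eta)\in(0,\pi/4),\qquad E:=\cosh\xi\,\sqrt{\cosh2\eta}\ge\sqrt{1+s^2}.
\]
Then $t=s\cos\beta$, $\rho=E\sin\beta$ and $d\beta/d\eta=1/\cosh2\eta$.
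From~\eqref{grad} and $D\ge\cosh^2\xi$ we get
\[
|\nabla\eta|^2=\frac{\cosh^2\xi\cosh^2\eta+\sinh^2\xi\sinh^2\eta}{D^2}\le\frac{\cosh2\eta}{\cosh^2\xi},
\]
that is, $|\nabla\beta|\le1/E$. Differentiating $s=t/\cos\beta$ gives
\[
\nabla s=\frac{\nabla t}{\cos\beta}+s\tan\beta\,\nabla\beta.
\]
The two terms have a nonpositive inner product, because $s$ has the sign of $t$ while
\[
2\,\partial_t\eta=\{1+(t+\rho)^2\}^{-1/2}-\{1+(t-\rho)^2\}^{-1/2}
\]
has the opposite sign. Thus $|\nabla s|^2\le2+1$.

Now regard $\alpha$ as a function of $\beta$, and write $r:=|z|=\sinh\eta$. Lemma~\ref{wrap} gives
\[
0\le\frac{d\alpha}{d\beta}=\sqrt{10}\,\phi'(\sqrt{10}\,r)\sqrt{1+r^2}\,(1+2r^2)\le\sqrt{20\pi}\,e^{-5r^2/2}e^{r^2/2}e^{2r^2}<8.
\]
It follows that $|\nabla\alpha|\le8/E$ and $\alpha\le8\beta$.
The latter implies $\sin\alpha\le8\sin(\alpha/8)\le8\sin\beta$.
Note that $z/|z|=y/|y|$.
On the plane of the variables $(t,\rho)$, the differential of $\theta$ has norm $|\nabla\alpha|$.
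On the orthogonal complement of this plane, it is multiplication by $(\sin\alpha)/\rho\le8/E$.
The two images are orthogonal, so the differential has norm at most $8/E$.

A segment which is not contained in the axis $\{\rho=0\}$ meets it at most once.
Integrating along such segments and using continuity, we find
\[
|\theta(x)-\theta(x')|\le|x-x'|\max_{[x,x']}\frac8{\sqrt{1+s^2}}
\]
for all $x,x'\in\R^n$.
This gives the bound on $\lip\theta$ everywhere.
The bound on $\nabla s$ extends to the axis because $s$ is smooth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{polar}]
Let $N:=10k$, and let $\nu$ be the probability measure which $\sqrt N\,\Xi$ sends to $\gamma_n$.
By Lemma~\ref{jac}, the density of $\nu$ is proportional to $e^{-V}$ with $V:=N|x|^2/2+W$.
The Hessian of $V$ is bounded, and
\[
\nabla^2V\ge\left(10-\frac{35}8\right)k\,\mathrm{Id}=\frac{9N}{16}\,\mathrm{Id}.
\]
By Proposition~\ref{caff}, the Brenier map $B$ from $\gamma_n$ to $\nu$ satisfies $\Lip(B)\le4/(3\sqrt N)$, and the Brenier map from $\nu$ to $\gamma_n$ is Lipschitz as well.
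By continuity the two maps are inverse to each other everywhere, so $B$ is a homeomorphism.
Since both measures are even, uniqueness shows that $B$ is odd, and $B(0)=0$. We set
\[
S:=\sqrt N\,s\circ B,\qquad\Theta:=\theta\circ B.
\]
The map $(S,\Theta)$ is continuous. It is injective because $\theta$ determines $z$.

Under $\nu$, the variables $\sqrt Ns$, $|z|$ and $z/|z|$ are independent.
The first has distribution $\gamma_1$ and the last is uniform on $\Sph^{k-1}$.
The density of $\sqrt{10}\,|z|$ is proportional to $u^{k-1}e^{-ku^2/2}$, so by~\eqref{phi} the density of $\alpha$ is proportional to $\sin^{k-1}\alpha$ on $(0,\pi)$.
Hence $(S,\Theta)_\sharp\gamma_n=\gamma_1\otimes v$.

Finally, $|S(x)|\le\sqrt N|B(x)|\le4|x|/3$, and Lemma~\ref{der} gives
\[
\lip S\le\frac43\sqrt3,\qquad\lip\Theta\le\frac4{3\sqrt N}\cdot\frac8{\sqrt{1+S^2/N}}=\frac{32}{3\sqrt{N+S^2}}.
\]
As $N\ge5n$, the theorem follows.
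\end{proof}

\section{Characterization of profiles of Gaussian type}
If $T$ is $L$-Lipschitz with $L>0$, then $(T^{-1}(A))^{\varepsilon/L}\subset T^{-1}(A^\varepsilon)$.
This gives the familiar contraction principle
\begin{equation}\label{contr}
I[T_\sharp\mu_0]\ge\frac1LI[\mu_0]
\end{equation}
for every probability measure $\mu_0$.
We also recall that a map on $\R^n$ with $\lip T\le L$ at every point is $L$-Lipschitz.
The next two lemmas are stated on bounded intervals, as they will be needed in this form in Section~4.

\begin{lemma}\label{upper}
Let $q:\R\to[0,\infty)$ be $K$-Lipschitz on $[-\sigma,\sigma]$, and set $T:=q(S)\,\Theta$.
If $|S(x)|<\sigma$, then
\[
\lip T(x)\le\left(120K^2+\frac{23\,q(0)^2}n\right)^{1/2}\le11\left(K+\frac{q(0)}{\sqrt n}\right).
\]
\end{lemma}
\begin{proof}
For unit vectors $e,e'$ we have $|re-r'e'|^2=(r-r')^2+rr'|e-e'|^2$.
Hence, at $x$,
\[
(\lip T)^2\le K^2(\lip S)^2+q(S)^2(\lip\Theta)^2.
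\]
By the Cauchy--Schwarz inequality,
\[
q(S)^2\le(q(0)+K|S|)^2\le\left(\frac{q(0)^2}{5n}+K^2\right)(5n+S^2).
\]
We conclude by Theorem~\ref{polar}, since $16/3+1024/9<120$ and $1024/45<23$.
\end{proof}

The following lemma is the usual integration of an isoperimetric inequality (compare~\cite{BH}).

\begin{lemma}\label{lower}
Let $\mu$ be a probability measure on $\R^n$ such that $I[\mu](G(s))\ge G'(s)/K$ for $|s|\le\sigma$.
For a $1$-Lipschitz function $u$ on $\R^n$, put
\[
F(r):=\mu[\{u\le r\}],\qquad q^u(s):=\inf\{r\mid F(r)\ge G(s)\}.
\]
Then $q^u$ is $K$-Lipschitz on $[-\sigma,\sigma]$.
\end{lemma}
\begin{proof}
Let $-\sigma\le s_1<s_2\le\sigma$ and $q^u(s_1)<r_1<r_2<q^u(s_2)$.
On $[r_1,r_2]$, the non-decreasing function $G^{-1}\circ F$ takes its values in $[s_1,s_2]$.
Since $\{u\le r\}^\varepsilon\subset\{u\le r+\varepsilon\}$, we have
\[
F'(r)\ge\mu^+[\{u\le r\}]\ge\frac1KG'(G^{-1}(F(r)))
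\]
at each $r\in[r_1,r_2]$ where $F$ is differentiable.
Thus $(G^{-1}\circ F)'\ge1/K$ almost everywhere on $[r_1,r_2]$, and monotonicity gives $r_2-r_1\le K(s_2-s_1)$.
It remains to let $r_i\to q^u(s_i)$.
\end{proof}

The function $q^u$ sends $\gamma_1$ to $u_\sharp\mu$, and it equals $q_\mu$ for $u(x)=|x|$.
If $\mu$ is radial, then the first coordinate $x_1$ has a symmetric distribution, and therefore
\begin{equation}\label{moment}
\frac{q_\mu(0)^2}{2n}\le\frac1n\int_{\R^n}|x|^2d\mu=\int_{\R^n}x_1^2\,d\mu\le\int_\R\{q^{x_1}(s)-q^{x_1}(0)\}^2d\gamma_1(s).
\end{equation}
The first inequality holds because $q_\mu(0)$ is a median of $|x|$.

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that $I[\mu]\ge I[\gamma_1]/K$.
By Lemma~\ref{lower}, both $q_\mu$ and $q^{x_1}$ are $K$-Lipschitz on $\R$.
The right-hand side of~\eqref{moment} is then at most $K^2$.
This proves $\Lambda(\mu)\le K(\mu)$, and $K(\mu)\le L(\mu)$ follows from~\eqref{contr}.

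Assume now that $\Lambda(\mu)<\infty$.
Being radial, $\mu$ is the image of $\gamma_1\otimes v$ under $(s,e)\mapsto q_\mu(s)e$.
Hence $T=q_\mu(S)\,\Theta$ sends $\gamma_n$ to $\mu$, by Theorem~\ref{polar}.
Lemma~\ref{upper} and the first inequality in~\eqref{moment} give
\[
\Lip(T)^2\le(120+46)\Lambda(\mu)^2\le13^2\Lambda(\mu)^2.
\]
If $\mu$ is absolutely continuous, then the distribution of $|x|$ has no atoms, so $q_\mu$ is positive and strictly increasing.
The injectivity of $T$ then follows from that of $(S,\Theta)$.
\end{proof}

When $\Lambda(\mu)=\infty$, one can still bound the profile by discarding the extreme radii.
A truncation of this kind was used by Huet~\cite[Section~4]{Hu}.

\begin{proposition}\label{local}
Let $\mu$ be a radial probability measure on $\R^n$ and $a\in(0,1)$.
Put $b:=\min\{a,1-a\}$ and $\sigma:=-G^{-1}(b/4)$.
If $q_\mu$ is $K$-Lipschitz on $[-\sigma,\sigma]$ for some $K>0$, then
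\[
I[\mu](a)\ge\frac{I[\gamma_1](a)}{22\left(K+q_\mu(0)/\sqrt n\right)}.
\]
\end{proposition}
\begin{proof}
Let $\lambda:=1-b/2$, and define $\chi:\R\to(-\sigma,\sigma)$ by $G(\chi(s))-1/2=\lambda\{G(s)-1/2\}$.
Then $|\chi(s)|\le|s|$, and so $0<\chi'(s)=\lambda G'(s)/G'(\chi(s))\le1$.
By Lemma~\ref{upper}, the map $(q_\mu\circ\chi)(S)\,\Theta$ is $L$-Lipschitz with $L:=11(K+q_\mu(0)/\sqrt n)$.
Let $\tilde\mu$ be the image of $\gamma_n$ under this map.
Since $\lambda\chi_\sharp\gamma_1$ is the restriction of $\gamma_1$ to $(-\sigma,\sigma)$, the difference $\mu-\lambda\tilde\mu$ is a nonnegative measure of mass $b/2$.

If $\mu[A]=a$, then $\tilde b:=\min\{\tilde\mu[A],1-\tilde\mu[A]\}$ therefore satisfies $b/2\le\lambda\tilde b\le1/2$.
The function $I[\gamma_1]$ is concave, is symmetric about $1/2$ and vanishes at $0$. With~\eqref{contr}, we obtain
\[
L\mu^+[A]\ge L\lambda\tilde\mu^+[A]\ge\lambda I[\gamma_1](\tilde b).
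\]
If $\tilde b\ge b$, the right-hand side is at least $\lambda I[\gamma_1](b)$.
If $\tilde b<b$, it is at least $(\lambda\tilde b/b)I[\gamma_1](b)$ by concavity.
In both cases it is at least $I[\gamma_1](a)/2$.
\end{proof}

\begin{remark}
(1) The number $13$ in Theorem~\ref{main} is not claimed to be optimal, but it cannot be replaced by a number less than $\sqrt\pi$.
For the uniform measure on the unit circle, $\Lambda=1/\sqrt2$, while a half circle has boundary measure $1/\pi$, so that $K\ge\sqrt{\pi/2}$.

(2) A map from the Gaussian space of the same dimension carries more information than the profile.
For instance, by E.~Milman's contraction principle~\cite[Theorem~1.7]{Mi}, if a radial measure $\mu$ has a smooth positive density and $\Lambda(\mu)<\infty$, then for every $j$ the $j$-th eigenvalue of its weighted Laplacian is at least $(13\Lambda(\mu))^{-2}$ times the $j$-th eigenvalue for $\gamma_n$.
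\end{remark}

\section{Profiles of exponential power type}
Fix $0<p_0\le p\le2$.
In this section $C$ denotes positive constants which depend only on $p_0$ and may change from line to line, and $X\asymp Y$ means $X/C\le Y\le CX$. Set
\[
\omega(r):=(\sqrt n+r)^{2/p-1},\qquad Z_p:=\int_0^\infty u^{n-1}e^{-u^p/p}\,du=p^{n/p-1}\Gamma(n/p),\qquad c:=\frac{Z_p}{Z_2}.
\]
Stirling's formula gives $c^{1/n}\asymp n^{1/p-1/2}=\omega(0)$.
Define $h:[0,\infty)\to[0,\infty)$ by
\begin{equation}\label{h}
\int_0^{h(r)}u^{n-1}e^{-u^p/p}\,du=c\int_0^ru^{n-1}e^{-u^2/2}\,du.
\end{equation}
Then $H(x):=h(|x|)x/|x|$, with $H(0):=0$, is a homeomorphism sending $\gamma_n$ to $\gamma_{n,p}$.

\begin{lemma}\label{hlem}
For all $r>0$, we have $h'(r)\asymp h(r)/r\asymp\omega(r)$.
\end{lemma}
\begin{proof}
Differentiating~\eqref{h}, we get
\begin{equation}\label{ell}
\ell:=\frac{rh'}h=c\left(\frac rh\right)^n\exp\left(\frac{h^p}p-\frac{r^2}2\right).
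\end{equation}
As $r\downarrow0$, we have $h/r\to c^{1/n}$ and $\ell\to1$.
As $r\to\infty$, the tails in~\eqref{h} give $h^{n-p}e^{-h^p/p}\sim cr^{n-2}e^{-r^2/2}$.
Hence $h^p/p\sim r^2/2$ and $\ell\sim r^2/h^p\to2/p$.

With $\partial:=r\,d/dr$, we have $\partial\ln\ell=n(1-\ell)+\ell h^p-r^2$.
At a critical point of $\ell$, it follows that
\[
\partial^2\ln\ell=p\ell^2h^p-2r^2=(p\ell-2)r^2+np\ell(\ell-1).
\]
This is positive if $\ell>2/p$ and negative if $\ell<1$.
So $\ell$ has no maximum above $2/p$ and no minimum below $1$, and we conclude that $1\le\ell\le2/p$.

In particular $h'\asymp h/r$, the function $h/r$ is non-decreasing, and $h/r^{2/p}$ is non-increasing.
Their limits at $0$ and at $\infty$, respectively, yield
\[
\frac{h(r)}r\ge\max\left\{c^{1/n},\ (p/2)^{1/p}r^{2/p-1}\right\}\ge\frac{\omega(r)}C.
\]
For the reverse inequality, choose $r_0$ with $h(r_0)=n^{1/p}$.
By~\eqref{ell} and $\ell(r_0)\ge1$, we have $c^{1/n}\le h(r_0)/r_0\le e^{1/p}c^{1/n}$, and hence $r_0\asymp\sqrt n$.
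The two monotonicity properties now give
\[
\frac{h(r)}r\le\frac{h(r_0)}{r_0}\max\left\{1,\frac r{r_0}\right\}^{2/p-1}\le C\omega(r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}]
The converse statement is~\eqref{contr}.
For the direct statement, we first bound the profile of $\gamma_{n,p}$.
By Lemma~\ref{lower} and~\eqref{moment}, the function $q_{\gamma_n}$ is $1$-Lipschitz and $q_{\gamma_n}(0)\le\sqrt{2n}$.
By Lemma~\ref{hlem}, the function $q_{\gamma_{n,p}}=h\circ q_{\gamma_n}$ is thus $C\omega(\sigma)$-Lipschitz on each $[-\sigma,\sigma]$, and its value at $0$ is at most $C\sqrt n\,\omega(0)$.
Since $G(-|s|-2)\le e^{-2}G(-|s|)\le G(-|s|)/4$, the number $\sigma$ associated with $a=G(s)$ in Proposition~\ref{local} is at most $|s|+2$.
That proposition gives
\begin{equation}\label{prof}
I[\gamma_{n,p}](G(s))\ge\frac{G'(s)}{C\omega(|s|)}\qquad(s\in\R).
\end{equation}

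Now suppose that $\mu$ is radial and $I[\mu]\ge I[\gamma_{n,p}]/K$.
By~\eqref{prof} and Lemma~\ref{lower}, both $q_\mu$ and $q^{x_1}$ are $CK\omega(\sigma)$-Lipschitz on $[-\sigma,\sigma]$ for every $\sigma>0$.
Since $\omega(r)\le\omega(0)(1+r)^{2/p-1}$, it follows from~\eqref{moment} that
\[
\frac{q_\mu(0)^2}{2n}\le CK^2\int_\R s^2\omega(|s|)^2d\gamma_1(s)\le CK^2\omega(0)^2.
\]
The map $T:=q_\mu(S)\,\Theta$ sends $\gamma_n$ to $\mu$, and Lemma~\ref{upper} with $\sigma=4|x|/3+1$ shows that $\lip T(x)\le CK\omega(|x|)$.
On the other hand, Lemma~\ref{hlem} gives, for $r=|x|>0$,
\[
\lip H^{-1}(H(x))=\max\left\{\frac1{h'(r)},\frac r{h(r)}\right\}\le\frac C{\omega(r)},
\]
and $\lip H^{-1}(0)=c^{-1/n}\le C/\omega(0)$.
Hence $T\circ H^{-1}$ is $CK$-Lipschitz, and it sends $\gamma_{n,p}$ to $\mu$.
\end{proof}

\begin{corollary}\label{cheeger}
A radial probability measure $\mu$ on $\R^n$, $n\ge2$, satisfies Cheeger's inequality $I[\mu](a)\ge\min\{a,1-a\}/K$ for some $K>0$ if and only if it is a Lipschitz image of $\gamma_{n,1}$.
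\end{corollary}
\begin{proof}
For $\gamma_{n,1}$, the centered ball of radius $r$ and its complement both have boundary measure $r^{n-1}e^{-r}/Z_1$, which is at most $\gamma_{n,1}[\{|x|\ge r\}]$.
Hence $I[\gamma_{n,1}](a)\le\min\{a,1-a\}$, and Theorem~\ref{power} proves the ``only if'' part.
The ``if'' part follows from~\eqref{contr}, \eqref{prof} and the standard bound $(1+|s|)G(-|s|)\le CG'(s)$.
\end{proof}

\section{Criterion and examples}
For a measurable function $f\ge0$ with $0<\int_0^\infty f(r)r^{n-1}dr<\infty$, set
\[
w(r):=\frac{f(r)r^{n-1}}{\int_0^\infty f(u)u^{n-1}du},\qquad F(r):=\int_0^rw(u)\,du,\qquad J:=\{r\mid0<F(r)<1\}.
\]

\begin{proposition}\label{crit}
For $\mu=\mu_n^f$, we have
\[
\Lip(q_\mu)=\esssup_{r\in J}\frac{I[\gamma_1](F(r))}{w(r)},
\]
where the quotient is $\infty$ if $w(r)=0$.
The finiteness of this quantity is equivalent to each of the conditions $K(\mu)<\infty$ and $L(\mu)<\infty$.
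\end{proposition}
\begin{proof}
The function $G^{-1}\circ F$ maps the interval $J$ onto $\R$.
It is locally absolutely continuous with derivative $w/I[\gamma_1](F)$, and $q_\mu$ is its generalized inverse.
So $q_\mu$ is $K$-Lipschitz exactly when this derivative is at least $1/K$ almost everywhere on $J$.
If $q_\mu$ is Lipschitz, then $\int|x|^2d\mu=\int q_\mu^2\,d\gamma_1<\infty$.
The last assertion thus follows from Theorem~\ref{main}.
\end{proof}

By Proposition~\ref{caff} on the line, $\Lip(q_\mu)\le\kappa^{-1/2}$ if $(-\ln w)''\ge\kappa>0$ on $J$.
To compare with~\eqref{tak}, suppose that $f$ has a finite limit $f(0)$ at $0$.
If an $L$-Lipschitz map fixes the origin and sends $\gamma_n$ to $\mu_n^f$, then $\gamma_n[\{|x|\le\varepsilon\}]\le\mu_n^f[\{|x|\le L\varepsilon\}]$.
Letting $\varepsilon\downarrow0$, we get
\begin{equation}\label{obst}
L^nf(0)\ge(2\pi)^{-n/2}\int_{\R^n}f(|x|)\,dx.
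\end{equation}
This restriction applies to every map which commutes with the orthogonal group, and in particular to the maps of~\cite{Ta}.

\begin{example}\label{ex1}
Let $f(r)=r^\alpha e^{-r^2/2}$ with $\alpha>0$.
Then $(-\ln w)''\ge1$ and $\int|x|^2d\mu_n^f=n+\alpha$, so
\[
\Lambda(\mu_n^f)=\sqrt{1+\alpha/n}.
\]
Next let $f$ be the indicator function of $[R',R]$ with $0<R'<R$.
Then $(-\ln w)''\ge(n-1)/R^2$ on $J$, and the second moment lies between $nR^2/(n+2)$ and $R^2$. Hence
\[
\frac R{\sqrt{n+2}}\le\Lambda(\mu_n^f)\le\frac R{\sqrt{n-1}}.
\]
In both cases, Theorem~\ref{main} determines $K(\mu_n^f)$ up to a universal factor and provides an injective Lipschitz transport from $\gamma_n$.
By~\eqref{obst}, no radial transport is Lipschitz.
\end{example}

\begin{example}\label{ex2}
Let $f(r)=\exp(-(r-R)^2/2)$ with $R>0$. Again $(-\ln w)''\ge1$.
Integration by parts gives $\int_0^\infty r(r-R)w(r)\,dr=n$.
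So $m:=(\int|x|^2d\mu_n^f)^{1/2}$ satisfies $m^2\le n+Rm$, and $m\le\sqrt n+R$.
On the other hand, $\int f(|x|)\,dx\ge(2\pi)^{n/2}$, because $r^{n-1}\ge(r-R)^{n-1}$ for $r\ge R$.
Theorem~\ref{main} and~\eqref{obst} yield
\[
K(\mu_n^f)\le L(\mu_n^f)\le13\left(1+\frac R{\sqrt n}\right),\qquad\text{whereas}\qquad L_n\ge\exp\left(\frac{R^2}{2n}\right).
\]
\end{example}

\end{document}
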